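# Tracy–Widom Two-Sample Testing for Graphs of Bounded Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral two-sample tests for graphs are attractive because the Tracy–Widom law supplies a threshold without resampling. The existing tests of this kind need estimates of the edge probabilities, and they break down when the average degree is bounded. In this paper, we consider one pair of inhomogeneous Erdős–Rényi graphs with edge probabilities $O(1/n)$. We assume only that the matrix of probabilities with which the two graphs disagree has a spectral gap and a top eigenvalue $\theta$ bounded away from the percolation threshold, $\theta>1$. We prove that, under the null hypothesis, the smallest eigenvalues of a Bethe Hessian of the difference of the graphs follow the edge law of the Gaussian orthogonal ensemble. Centring and scale are computed from the data, with no tuning parameter. This gives a test of asymptotically exact level. The test is consistent once the population adjacencies differ by $(1+\epsilon)\sqrt\theta$ in spectral norm, and this constant is optimal in the worst case.

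## 1 Introduction

Many comparisons of networks rest on a single observation from each of two conditions. Ghoshdastidar and von Luxburg (2018) propose a convenient test for this situation. They standardise each entry of the difference of the two adjacency matrices, and compare its spectral norm with a quantile of the law of Tracy and Widom (1996). Their limit theorem uses the true edge probabilities, while their implementation substitutes a fitted block model. They report that the test is unreliable for sparse graphs, and suggest that the community detection step may be responsible.

At bounded average degree, no choice of communities can help. If all edge probabilities equal $d/n$, the squared norm of the standardised difference is at least a constant times the largest degree. This diverges even when the probabilities are known. The question is therefore whether *any* natural spectral statistic of such graphs has a Tracy–Widom limit, and whether it can be computed without knowing the model.

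Later work on testing does not settle this. Chen et al. (2019) justify a plug-in statistic for populations of graphs, given uniformly accurate estimates of all edge probabilities. Auerbach (2022) calibrates operator norms by randomisation, and Jin et al. (2024) use asymptotically normal cycle counts. Ghoshdastidar et al. (2020) study minimax separation rates.

Random matrix theory does not settle it either. For Erdős–Rényi graphs, Tracy–Widom fluctuations are known for polynomially growing degrees (Erdős et al., 2012; Lee and Schnelli, 2018), down to degree $n^\epsilon$ after a random shift (Huang and Yau, 2022). Results for random signs and variance profiles also concern growing degrees (Sodin, 2009; Liu and Zou, 2026). At fixed degree, Huang et al. (2024) prove edge universality for random *regular* graphs. For irregular sparse graphs, Saade et al. (2014, 2015) recommend the Bethe Hessian. The results of Stephan and Zhu (2024) and Dong and McKenzie (2026) on this matrix describe its outliers rather than the fluctuations of its edge.

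This paper makes three contributions.

1. We prove edge universality for the Bethe Hessian of a randomly signed inhomogeneous graph with edge probabilities $O(1/n)$, assuming supercriticality and a spectral gap (Theorem 1). To our knowledge, this is the first Tracy–Widom law for graphs with independent edges and bounded average degree.
2. We identify the centring and the scale as explicit functions of the observed graphs. The resulting test needs no block model, rank or bootstrap.
3. We show that, under the same assumptions, this test is consistent down to the optimal separation in spectral norm (Theorem 2 and Remark 3).

The two-sample structure is essential. Under the null hypothesis, the difference of the graphs has independent symmetric signs. Its moments are then counts of walks with no cancellation, and rare dense subgraphs can simply be discarded.

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix, and $\|\cdot\|_\infty$ for its largest absolute row sum. For vectors, $\|\cdot\|_r$ is the $\ell_r$-norm. Eigenvalues $\lambda_1\le\lambda_2\le\dots$ are in increasing order. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

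## 2 Problem Statement

Let $P,Q\in[0,1]^{n\times n}$ be symmetric with zero diagonal; both may depend on $n$. We observe independent graphs $G\sim\mathrm{IER}(P)$ and $H\sim\mathrm{IER}(Q)$ on a common vertex set. That is, edges occur independently with probabilities $P_{xy}$ and $Q_{xy}$. We test
$$\mathcal H_0:P=Q\qquad\text{against}\qquad\mathcal H_1:P\ne Q .$$
Let $D=A_G-A_H$ be the difference of the adjacency matrices. The *disagreement graph* $\Gamma$ consists of the pairs with $D_{xy}\neq0$. Thus $\Gamma\sim \mathrm{IER}(S)$, where
$$S_{xy}=P_{xy}(1-Q_{xy})+Q_{xy}(1-P_{xy}).$$
Let $\theta$ be the largest eigenvalue of $S$, with nonnegative unit eigenvector $v$.

**Assumption (A).** For some constant $K$, we have $P_{xy},Q_{xy}\le K/n$ and $\theta\ge1+1/K$, and every other eigenvalue of $S$ has modulus at most $(1-1/K)\theta$.

No rank, block or smoothness condition is imposed. The value $\theta=1$ is the threshold at which $\Gamma$ acquires a giant component (Bollobás et al., 2007). Under $\mathcal H_0$, and conditionally on $\Gamma$, the entries of $D$ on the edges of $\Gamma$ are independent uniform signs.

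## 3 Testing difference between two sparse graphs

Write $\bar e$ for the reversal of a directed edge $e$ of $\Gamma$. The non-backtracking matrix $B$ has $B_{ef}=1$ if $f$ starts where $e$ ends and $f\ne\bar e$, and $B_{ef}=0$ otherwise. Let $\rho$ be its spectral radius, and let $h\ge0$ be an eigenvector with $Bh=\rho h$. Put $s=1/\rho$ and $u=\sqrt s$. With $d_x$ denoting the degrees in $\Gamma$, define the Bethe Hessians
$$L^{\pm}=I\mp uD+s\,\mathrm{diag}(d_x-1).\tag{1}$$
Their scale is given by
$$M_1=\sum_e h_e,\qquad M_3=\sum_x\ \sum_{e,f,g}h_eh_fh_g,\qquad \kappa=\frac{M_1}{(1-s)M_3^{1/3}},\tag{2}$$
where $(e,f,g)$ runs over ordered triples of distinct edges leaving $x$. Note that $\kappa$ does not depend on the normalisation of $h$.

The Airy$_1$ process is the limit of the rescaled top eigenvalues of the Gaussian orthogonal ensemble (GOE). Its largest point has the Tracy–Widom law $TW_1$, with distribution function $F_{TW_1}$.

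**Theorem 1 (Edge universality at bounded average degree).** *Assume (A) and $P=Q$. For every fixed $r$, the vectors*
$$\big(-\kappa\lambda_i(L^+)\big)_{i\le r}\qquad\text{and}\qquad\big(-\kappa\lambda_i(L^-)\big)_{i\le r}$$
*converge jointly in distribution to the $r$ largest points of two independent Airy$_1$ processes. Moreover,*
$$\kappa=(1+o_{\mathbb P}(1))\,\frac{\theta}{\theta-1}\,\frac{\|v\|_1}{\|v\|_3},$$
*which is of order $n^{2/3}$.*

For instance, put independent uniform signs on an Erdős–Rényi graph of any fixed average degree $d>1$. Then
$$-\frac{d}{d-1}\,n^{2/3}\lambda_1(L^+)\to TW_1 .$$

Theorem 1 suggests the statistic
$$T_{BH}=-\kappa\min\{\lambda_1(L^+),\lambda_1(L^-)\}.\tag{3}$$
We set $T_{BH}=0$ if $\rho\le1$ or $M_3=0$. Let $q_\alpha$ solve $F_{TW_1}(q_\alpha)^2=1-\alpha$.

> **Proposed Test** `Asymp-Bethe`: *Reject $\mathcal H_0$ when $T_{BH}>q_\alpha$.*

**Theorem 2 (Asymptotic test based on $T_{BH}$).** *Assume (A), and fix $\alpha\in(0,1)$ and $\epsilon>0$. Under $\mathcal H_0$,*
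$$\mathbb P(T_{BH}>q_\alpha)=\alpha+o(1).$$
*If instead $\|P-Q\|_2\ge(1+\epsilon)\sqrt\theta$, then $T_{BH}\ge cn^{2/3}$ with high probability, where $c=c(K,\epsilon)>0$.*

The proofs are in Appendix A. They follow the moment method of Soshnikov (1999), in the non-backtracking form of Feldheim and Sodin (2010). The exclusion of dense subgraphs is borrowed from Friedman (2008) and Bordenave et al. (2018).

Two further steps are needed at bounded degree. First, we count walks of length about $n^{1/3}$, although repeating an edge costs only a constant factor. We do so by encoding a walk through the first and the last traversal of each edge. Second, on an irregular graph, walk counts are not polynomials in one symmetric matrix. We construct edge weights from $h$ whose walk generating function is, up to a small error, the resolvent of $L^+$.

**Remark 3 (The constant cannot be improved).** The following second moment argument is standard for labelled block models (see Lelarge et al., 2015). Fix $d>1$ and $0<\lambda<\sqrt d$. For $\eta\in\{\pm1\}^n$ and $x\neq y$, let
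$$P_{xy}=\frac{d+\lambda\eta_x\eta_y}{2n},\qquad Q_{xy}=\frac{d-\lambda\eta_x\eta_y}{2n}.$$
Then (A) holds, $\theta\to d$ and $\|P-Q\|_2\to\lambda$. Draw $\eta$ uniformly, and put $b=\lambda^2/(d(1-\frac d{2n}))$. The likelihood ratio against the null model with $\lambda=0$ has second moment
$$\mathbb E\prod_{x<y}\Big(1+\frac{b\,\eta_x\eta_y}{2n}\Big)^2\le\mathbb E\,e^{b(\sum_x\eta_x)^2/(2n)}\le(1-b)^{-1/2}=O(1).$$
Hence no test has both errors tending to zero uniformly in $\eta$. Above the threshold, `Asymp-Bethe` achieves this when $\alpha\to0$ slowly.

**Remark 4 (Computational effort).** The test needs one Perron vector and two extreme eigenvalues, all of matrices with $O(n)$ nonzero entries on average. Flipping the signs of $D$ at random gives an exact calibration, as in Auerbach (2022), but requires new eigenvalues for every replicate.

## 4 Concluding remarks

A Tracy–Widom test for one pair of graphs remains available at bounded average degree, without any estimate of the population adjacency. The standardised difference has to be replaced by the Bethe Hessian (1), and the block model by the Perron vector of the disagreement graph.

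Our results are asymptotic, and we have not studied their accuracy at moderate $n$. We treat only independent edges with probabilities $O(1/n)$, under a spectral gap. The proof uses the random signs, so it does not cover the Bethe Hessian of a single unsigned graph.

# Appendix

Section A contains the proofs, and Section B lists the steps of the test.

## A Proofs for results

Constants $c,C>0$ may depend on $K$ and on parameters that are declared fixed. The symbol $\Lambda$ stands for $(\log n)^C$. All three may change from line to line. A *walk* is always non-backtracking, and $|\gamma|$ is its length.

Assumption (A) gives, for $t\ge1$,
$$(S^t)_{xy}\le C\theta^t/n,\qquad v_x\le Cn^{-1/2},\qquad|\theta^{-t}(S^t)_{xy}-v_xv_y|\le(1-1/K)^t.\tag{4}$$
Take a multigraph with $V$ vertices and $E$ edges, and replace its edges by paths of lengths $\ell_e$. By (4), the expected number of embeddings of the result in $\Gamma$ is at most
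$$C^En^{V-E}\theta^{\sum_e\ell_e}.\tag{5}$$

### A.1 Structure of the disagreement graph

This subsection holds under both hypotheses. Let $R=\lfloor0.8\log_\theta n\rfloor$. Call a graph *thin* if its degrees are at most $\log n$ and, for every $t\le R$,

- at most $\Lambda$ walks of length $t$ join any two given vertices, and
- at most $\Lambda\theta^t$ walks of length $t$ start at any given vertex.

Subgraphs of thin graphs are thin.

**Lemma 5.** *With high probability, $\Gamma$ is thin and has at most $Cn$ edges.*

*Proof.* The bounds on degrees and edges are binomial tail bounds. We next exclude connected subgraphs with cycle rank 2 and at most $R$ edges, or with cycle rank 10 and at most $11R$ edges. By (5), the expected numbers of their 2-cores are at most $\Lambda n^{-1}\theta^R$ and $\Lambda n^{-9}\theta^{11R}$. Both are $o(1)$. Larger cycle ranks are then excluded by deleting edges.

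Fix $x,y$, and add the walks of length at most $R$ from $x$ to $y$ one at a time. After the first, each walk that brings a new edge raises the cycle rank. So their union has at most $10R$ edges. Every ball of radius $R/5$ contains at most one cycle, so a walk of length at most $R/5$ is determined by its length and endpoints up to $O(1)$ choices. Cutting a walk from $x$ to $y$ into six such pieces gives the first property.

The sphere of radius $t$ about $x$ is dominated by generation $Z_t$ of the branching process in which type $x$ has a child of type $y$ with probability $S_{xy}$. Put $f_j(x)=\mathbb E_x\exp(c\theta^{-t}Z_j)-1$. Then $f_{j+1}\le e^{Sf_j}-1$ entrywise, and this is at most $(1+\|Sf_j\|_\infty)Sf_j$ while $\|Sf_j\|_\infty\le1$. For small $c$, induction and (4) give $f_j\le4c\theta^{-t}S^j\mathbf 1$ for $j\le t$. Thus $\mathbb P(Z_t>C\theta^t\log n)\le n^{-2}$. A union bound and the first property give the second. ∎

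Let $\ell_0=\lceil C_0\log n\rceil$, with $C_0$ so large that $\theta^{-\ell_0/4}$ and $(1-1/K)^{\ell_0/2}$ are below $n^{-10}$. The *mass* of a walk is $s^{|\gamma|}$.

**Lemma 6.** *With high probability, $\rho$ is a simple eigenvalue, $h$ can be normalised by $\sum_eh_eh_{\bar e}=sn$, and the following hold.*

*(a) $\rho=\theta+O(\Lambda n^{-1/2})$ and $\max_e h_e\le\Lambda$. Also $M_1\sim n^{1/2}\|v\|_1$ and $M_3\sim n^{3/2}\|v\|_3^3$, and both are of order $n$.*

*(b) With $\Pi_{ef}=h_eh_{\bar f}/(sn)$, we have $\|(sB)^t-\Pi\|_\infty\le\Lambda e^{-t/\Lambda}$ for all $t\ge0$.*

*(c) For $t\ge5\ell_0$, the walks of length $t$ between two given vertices have total mass at most $\Lambda/n$. For $1\le t\le10\ell_0$, all walks of length $t$ that end where they start have total mass at most $\Lambda$.*

*Proof. Step 1: a first moment bound.* Consider tuples of $O(1)$ walks of length $O(\log n)$, each tuple weighted by $\theta^{-\text{total length}}$. Let $\chi$ be the number of vertices minus the number of edges of their union. The number of *repeated steps* is the total length minus the number of edges of the union.

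There are at most $\Lambda^{k+1}$ shapes of union with cycle rank $k$. On each, the walks can be drawn in at most $\Lambda C^k$ ways if they are self-avoiding. If the union is thin, they can be drawn in at most $\Lambda$ ways, by cutting them into pieces of length at most $R$. In either case, (5) shows that the tuples with $\chi\le\chi_0$ and at least $r$ repeated steps have expected weight at most
$$\Lambda n^{\chi_0}\theta^{-r}.\tag{6}$$

*Step 2: a rank one approximation.* Let $W_{ef}$ be $\theta^{-\ell_0}$ times the number of walks of length $\ell_0$ with first edge $e$ and last edge $\bar f$. Let $W'$ count only the self-avoiding ones. Let $g_e$ be $\theta^{-\ell_0}$ times the sum of $v(\text{endpoint})$ over self-avoiding walks of length $\ell_0$ with first edge $e$.

In $\|W-W'\|_F^2$, the first walk contains a cycle. The second either adds no edge, or forces $\chi\le-1$. By (6), this quantity has expectation at most $\Lambda/n$ on the event that $\Gamma$ is thin.

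Next expand $\|W'-gg^T\|_F^2$ into the sums of $(W'_{ef})^2$, of $W'_{ef}g_eg_f$, and of $g_e^2g_f^2$. They carry $2i$ factors of $v$, with $i=0,1,2$ respectively. By (4) and (6), tuples with $\chi<i$, or with more than $\ell_0/4$ repeated steps, contribute $O(\Lambda/n)$. In every other tuple, the two walks leaving along $e$ share $a$ initial steps, the two leaving along $f$ share $b$ initial steps, and there is no further intersection.

Dropping the constraint that the vertices of such a tuple are distinct costs $O(\Lambda/n)$, because an identification lowers $\chi$. By (4), each of the three sums therefore has expectation
$$\sum_{a,b\ge1,\ a+b\le\ell_0/4}c_ac_b+O(\Lambda/n),\qquad c_a=\theta^{-2a}\sum_x(S^a\mathbf 1)_xv_x^2 .$$
The main terms cancel. Hence $\|W-gg^T\|_F\le\Lambda n^{-1/2}$ with high probability.

Now consider $\sum_e g_e$, $\sum_e g_eg_{\bar e}$, and the sum $M_3$ with $g$ in place of $h$. In each, the only tree shape is a path or a tripod. Their first and second moments, computed with (6), show that they equal $\|v\|_1$, $1/\theta$ and $\|v\|_3^3$ respectively, up to relative error $\Lambda n^{-1/2}$. Thinness gives $\|g\|_\infty\le\Lambda n^{-1/2}$.

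*Step 3: perturbation.* Step 2 shows that $(B/\theta)^{\ell_0-1}$ is within $\Lambda n^{-1/2}$ in spectral norm of the rank one projection with entries $g_eg_{\bar f}/\sum_{e'} g_{e'}g_{\bar e'}$. This projection has norm at most $\Lambda$. Integrating resolvents over $|z-1|=1/2$ gives a rank one spectral projection of $(B/\theta)^{\ell_0-1}$ within $\Lambda n^{-1/2}$ of both matrices.

By the Perron–Frobenius theorem, this spectral projection belongs to $\rho$. It equals $\Pi$, since $(h_{\bar e})_e$ is a left eigenvector of $B$. It follows that
$$|\rho-\theta|+\|n^{-1/2}h-g\|_2\le\Lambda n^{-1/2},\qquad\|(sB)^{4(\ell_0-1)}-\Pi\|_\infty\le\Lambda n^{-3/2}.$$
The first bound gives $M_1\sim n^{1/2}\|v\|_1$, which is of order $n$ by (4). Thinness gives $\|(sB)^t\|_\infty\le\Lambda$ for $t\le4\ell_0$. Hence $\|\Pi\|_\infty\le\Lambda$, which means $\max_eh_e\le\Lambda$. The first bound now also gives the asymptotics of $M_3$.

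Taking powers in the second bound proves (b) and the first part of (c). The second part of (c) is (6) with $\chi_0=0$. ∎

Let $w_x$ be the sum of $h_e$ over the edges leaving $x$. For $e=(x,y)$, the eigenvector equation reads $h_e=s(w_y-h_{\bar e})$. Thus
$$w_x+w_y=\frac{1+s}s(h_e+h_{\bar e}),\qquad w_y-w_x=\frac{1-s}s(h_e-h_{\bar e}),\tag{7}$$
$$M_3=\sum_{e=(x,y)}\big[h_e(w_x-h_e)^2-h_e^2(w_x-h_e)\big]=\frac{1-s}{s^2}\sum_eh_e^2h_{\bar e}.\tag{8}$$
Define
$$\xi_e=\frac{(1-s)n}{2sM_3}(h_e+h_{\bar e}),\qquad N=nM_3^{-2/3},\qquad\tau(\gamma)=\frac1N\sum_{e\in\gamma}\xi_e,$$
where the last sum counts edges with multiplicity. Then $0\le\xi_e\le\Lambda$, and $N$ is of order $n^{1/3}$. By (8), $\sum_eh_eh_{\bar e}(\xi_e-1)=0$.

Put $t_0=\lceil n^{1/3}\rceil$ and $t_*=t_0\lceil\log^3n\rceil$. Call $\gamma$ *atypical* if $\big|N\tau(\gamma)-|\gamma|\big|>n^{0.2}$.

**Lemma 7.** *On the events of Lemmas 5 and 6, the atypical walks of length at most $t_*$ have total mass at most $\exp(-n^{0.03})$.*

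*Proof.* Let $\varepsilon=\pm n^{-1/6}$ and $B_\varepsilon=sB\,\mathrm{diag}(e^{\varepsilon(\xi_e-1)})$. On $\ker\Pi$, use the norm $\|f\|_*=\sup_te^{t/\Lambda}\|(sB)^tf\|_\infty$. By Lemma 6(b), it is within a factor $\Lambda$ of $\|f\|_\infty$, and $sB$ contracts it by $e^{-1/\Lambda}$.

We also have $\Pi\,\mathrm{diag}(\xi_e-1)\,\Pi=0$. So the action of $B_\varepsilon$ on the pair $(\|\Pi f\|_\infty,\|f-\Pi f\|_*)$ is dominated by
$$\begin{pmatrix}1+\Lambda\varepsilon^2&\Lambda|\varepsilon|\\ \Lambda|\varepsilon|&1-1/\Lambda\end{pmatrix}.$$
This matrix has norm at most $1+\Lambda\varepsilon^2$, for a larger $\Lambda$. Thus $\|B_\varepsilon^t\|_\infty\le e^{\Lambda}$ for $t\le t_*$. The exponential Markov inequality bounds the required mass by $\exp(\Lambda-n^{0.2-1/6})$. ∎

### A.2 Counting long walks

Fix $p$. A *system* consists of walks $\gamma_1,\dots,\gamma_p$ in $\Gamma$, with lengths in $[1,t_*]$, that are joined end to start into closed chains in a prescribed way and together traverse every edge an even number of times. Backtracking is allowed at the $p$ *junctions* between walks. The *weight* of a system is $n^{-2p/3}u^{\sum_i|\gamma_i|}$.

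The *kernel* of a system is the multigraph obtained from the union of its walks by suppressing all vertices of degree two that are not junctions. Let it have $V$ vertices and $E$ edges, and let $\ell_e$ be the lengths of the corresponding paths. Every leaf is a junction. Hence
$$\delta:=2E-3V+2p\ \ge\ \sum_{x\in\text{kernel}}(\deg x-3)_+ ,$$
and $\delta=0$ exactly when the junctions are $p$ distinct leaves and all other kernel vertices have degree three.

Read the walks in order. Each kernel edge has a *first* and a *last* traversal, and these are distinct. Its other traversals are called *middle*, and the edge is *heavy* if it has any. Let $j$ be the number of heavy edges, and let $\mu$ be the total length of the middle traversals. Thus $\sum_i|\gamma_i|=2\sum_e\ell_e+\mu$.

A system is *tame* if $E\le n^{0.001}$, $\mu\le n^{0.1}$, and no kernel edge is an atypical walk. In a tame system,
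$$\big|\tau(\gamma_i)-|\gamma_i|/N\big|\le n^{-0.1}\quad\text{for all } i.\tag{9}$$
A tame system is *generic* if $\delta=j=0$ and all $\ell_e\ge n^{0.1}$.

**Proposition 8.** *With high probability, the systems that are not tame have total weight at most $\exp(-n^c)$. Moreover, for all $y\ge1$, the tame systems of total length at most $yn^{1/3}$ have total weight at most $\Lambda e^{Cy^{3/2}}$. The non-generic ones among them have total weight at most $n^{-0.1}e^{Cy^{3/2}}$.*

*Proof.* We count only systems whose union is thin. By Lemma 6(a), replacing $u$ by $\theta^{-1/2}$ changes weights by at most a factor 2. We may assume that $y\le\Lambda$ is an integer, and we always have $E\le\Lambda n^{1/3}$. Put
$$k=E-V+p=(E+\delta+p)/3 .$$

*Step 1: walks on the heavy edges.* Let $n_t$ be the largest number of walks of length $t$ from one vertex, inside the union of the heavy paths. Such a walk is determined by its part up to its last visit to a kernel vertex, together with the next step. At most two walks from a given vertex meet no kernel vertex. So thinness gives $n_t\le\Lambda\min(\theta^t,E)$ for $t\le R$.

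In particular, $n_R\theta^{-0.49R}\le\Lambda n^{1/3-0.392}\le1/2$. Since $n_t$ is submultiplicative,
$$\sum_{t\ge0}n_t\theta^{-0.49t}\le Z:=\Lambda E^{0.51}.\tag{10}$$

*Step 2: the number of middle runs.* A *run* is a maximal sequence of consecutive traversals of one type within one walk. At least $V-p$ first traversals discover a vertex, so at most $k$ of them end at a vertex seen before.

After discovering a vertex, a walk either stops or makes another first traversal, because it cannot backtrack. Hence there are at most $k+p$ runs of first traversals. By reversing time, the same holds for last traversals. So there are at most $2k+3p$ middle runs.

A middle run either starts a walk, or follows a first or last traversal into an endpoint of a heavy edge. These endpoints have total degree at most $6j+\delta$. Thus the number of middle runs is at most
$$r=\min\{2k+3p,\ 12j+2\delta+p\}.$$

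*Step 3: encoding.* Choosing a spanning forest and then at most $k$ further edges shows that there are at most $C^EE^k$ kernels. There are at most $C^E$ choices for the heavy edges, the starting vertices, and the positions of the middle runs and of the ends of walks among the $2E$ first and last traversals.

Given these data and the heavy lengths, generate the routes of the walks at random. For a first or last traversal, pick a uniform half-edge at the current vertex. Pick each possible middle run of length $t$ with probability $\theta^{-0.49t}/Z$, which is allowed by (10). A valid choice of routes then has probability at least
$$\theta^{-0.49\mu}Z^{-r}\prod_x(\deg x)^{-2\deg x}\ \ge\ \theta^{-0.49\mu}Z^{-r}C^{-E}\Lambda^{-\delta}.$$
So the sum of $\theta^{-0.49\mu}$ over routes is at most $C^E\Lambda^\delta Z^r$.

*Step 4: summation.* By (5), a kernel with given lengths and routes has expected weight at most $C^En^{-(E+\delta)/3}\theta^{-\mu/2}$. We spend $\theta^{-0.49\mu}$ on the routes. We spend $\theta^{-0.005\mu}$ on the sum over heavy lengths, which gives $C^j$. A factor $\theta^{-0.005\mu}$ remains unused.

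The other lengths have at most $(yn^{1/3})^{E-j}/(E-j)!$ choices. For given $(E,\delta,j)$, the expected weight is therefore at most
$$(Cy)^E\,E^{k-E}\,(En^{-1/3})^j\,(\Lambda n^{-1/3})^\delta\, Z^r.\tag{11}$$

With $r\le2k+3p$, the bound (11) is at most
$$\Lambda^EE^{-0.3E}(E^{0.7}n^{-1/3})^\delta\le\Lambda^EE^{-0.3E}.$$
Its sum over $E>n^{0.001}$ is at most $\exp(-n^c)$, and its sum over all $E$ is at most $e^\Lambda$. The unused factor then disposes of the systems with $\mu>n^{0.1}$.

For $E\le n^{0.001}$, use $r\le12j+2\delta+p$. Then (11) is at most
$$\Lambda(Cy)^EE^{-2E/3}n^{-0.3(j+\delta)},$$
and $\sum_E(Cy)^EE^{-2E/3}\le e^{Cy^{3/2}}$. When $j=\delta=0$, requiring some $\ell_e<n^{0.1}$ gains a factor $E^2n^{0.1-1/3}$. Markov's inequality, with a union bound over $y$, gives both claims about tame systems.

It remains to treat systems with $E\le n^{0.001}$ and an atypical kernel edge. Here we work in the given graph $\Gamma$. The choices for each kernel path have total mass at most $n^2$ by Lemma 6(b). Kernels and routes contribute at most $n^{CE}$ by Step 3. Lemma 7 bounds the total weight by $\exp(Cn^{0.001}\log n-n^{0.03})$. ∎

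### A.3 The heat kernel as a sum over walks

We now assume $\mathcal H_0$. By a diagonal argument, there are events of high probability on which the preceding results hold for every fixed $p$ and all large $n$. We fix any sequence of graphs $\Gamma$ in these events. Until the end of Section A.4, the only randomness in $D$ is that of the signs $\sigma_e$.

For symmetric edge weights $\zeta$, let $\zeta(\gamma)$ be their product along $\gamma$. Define a matrix $L_\zeta$, supported on the diagonal and the edges of $\Gamma$, by
$$(L_\zeta)_{xy}=-\frac{\zeta_{xy}}{1-\zeta_{xy}^2},\qquad(L_\zeta)_{xx}=1+\sum_{y\sim x}\frac{\zeta_{xy}^2}{1-\zeta_{xy}^2}.$$
We use the following form of the weighted Ihara–Bass identity (Watanabe and Fukumizu, 2009). Given a vector $f$, let $U_e$ be the sum of $\zeta(\gamma)f(\text{endpoint})$ over walks with first edge $e$, summed in order of length. If these series converge, then
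$$U_x=f_x+\sum_{e\text{ leaving }x}U_e\qquad\text{solves}\qquad L_\zeta U=f.\tag{12}$$
Indeed, for $e=(x,y)$ we have $U_e=\zeta_e(U_y-U_{\bar e})$, and so $U_e=(\zeta_eU_y-\zeta_e^2U_x)/(1-\zeta_e^2)$. The same algebra applied to $h$ shows that $L_sw=0$, where $L_s$ has all weights equal to $s$.

Put $X=-\kappa L^+$ and $\kappa_0=(1-s)\kappa=M_1M_3^{-1/3}$.

**Lemma 9.** *There are real symmetric weights $\xi'_e=O(\Lambda)$ and a diagonal matrix $\Psi(z)$, which is a real polynomial in $z$, with the following property. Both depend only on $\Gamma$. If*
$$\zeta_e(z)=\sigma_eu\exp\big(-z\xi_e/N-z^2\xi'_e/N^2\big),$$
*then, uniformly over complex $|z|\le2\log^3n$ and in spectral norm,*
$$\kappa_0\,e^{\Psi}L_{\zeta(z)}e^{\Psi}=z^2-X+O(\Lambda n^{-1/3}),\qquad\Psi=O(\Lambda n^{-1/3}).$$

*Proof.* Define $\beta(t)$ near $t=0$ by $e^{-\beta(0)}=u$ and $\sinh\beta(t)=e^t\sinh\beta(0)$. Put $\omega(t)=1/(e^{2\beta(t)}-1)$, so that $\omega(1+\omega)=e^{-2t}s/(1-s)^2$. At $t=0$,
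$$\beta'=\frac{1-s}{1+s},\qquad\omega=\frac s{1-s},\qquad\omega'=-\frac{2s}{1-s^2},\qquad\omega''=\frac{4s(1+s^2)}{(1-s)(1+s)^3}.$$

For a small vector $\psi$, take $\zeta_{xy}=\sigma_{xy}e^{-\beta(\psi_x+\psi_y)}$ and $\Psi=\mathrm{diag}(\psi)$. The off-diagonal entries of $e^\Psi L_\zeta e^\Psi$ are exactly those of $L^+/(1-s)$. The diagonal entries are
$$\Phi_x(\psi)=e^{2\psi_x}\Big(1+\sum_{y\sim x}\omega(\psi_x+\psi_y)\Big).$$
Here $\Phi(0)$ is the diagonal of $L^+/(1-s)$, and the derivative of $\Phi$ at $0$ is $2L_s$. Since $L_sw=0$, we get $\Phi(aw)=\Phi(0)+a^2q+O(\Lambda|a|^3)$, where
$$q_x=\sum_{y\sim x}\Big[\omega'w_x(w_x+w_y)+\tfrac12\omega''(w_x+w_y)^2\Big].$$

For $e=(x,y)$, the identities (7) give
$$\omega'(w_x^2+w_y^2)+\tfrac12\omega''(w_x+w_y)^2=\frac{s(1-s)}{(1+s)^3}(w_x+w_y)^2-\frac{s}{1-s^2}(w_y-w_x)^2=\frac{4(1-s)}{s(1+s)}h_eh_{\bar e}.$$
Multiply by $w_x+w_y$ and sum over undirected edges. By (7) and (8), this yields $\sum_xw_xq_x=4M_3$.

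The vector $f=(4M_3/M_1)\mathbf 1-q$ is therefore orthogonal to $w$. Equivalently, $\Pi$ annihilates the function $(x,y)\mapsto f_y$. By Lemma 6(b), the series in (12) with weights $s$ converge. They give a real vector $w'$ with $2L_sw'=f$ and $\|w'\|_\infty\le\Lambda$.

Take $a=z/(2M_3^{1/3})$ and $\psi=aw+a^2w'$. Then
$$\Phi_x(\psi)-\Phi_x(0)=4a^2M_3/M_1+O(\Lambda/n)=z^2/\kappa_0+O(\Lambda/n).$$
Finally, replace $\beta(\psi_x+\psi_y)$ by its Taylor polynomial of degree two in $z$. By (7), the linear term is $z\xi_e/N$, and the quadratic term defines $\xi'_e$. This changes the entries of $L_\zeta$ by $O(\Lambda/n)$. The claim follows, since degrees are at most $\log n$ and $\kappa_0\le Cn^{2/3}$. ∎

Let $z_0=\log^2n$, and let $\mathcal C$ be the upward segment $\{\operatorname{Re}z=z_0,\ |\operatorname{Im}z|\le\log^3n\}$. For fixed $\nu>0$, define a real symmetric matrix $F_\nu$ by
$$(F_\nu)_{xy}=\frac1{\kappa_0}\sum_{\substack{\gamma:\,x\to y\\1\le|\gamma|\le t_*}}\sigma(\gamma)u^{|\gamma|}k_\nu(\gamma),\qquad k_\nu(\gamma)=\frac1{2\pi i}\int_{\mathcal C}2z\,e^{\nu_\gamma z^2-\tau(\gamma)z}\,dz,$$
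where $\nu_\gamma=\nu-N^{-2}\sum_{e\in\gamma}\xi'_e=\nu+O(\Lambda n^{-1/3})$. Since $\tau(\gamma)\ge0$, completing $\mathcal C$ to a line gives
$$k_\nu(\gamma)=\varphi_{\nu_\gamma}(\tau(\gamma))+O(e^{-\log^5n}),\qquad\varphi_\nu(\tau)=\frac{\tau\, e^{-\tau^2/(4\nu)}}{2\sqrt\pi\,\nu^{3/2}}.\tag{13}$$

**Lemma 10.** *With high probability, $\|F_\nu-e^{\nu X}\|_2\le n^{-0.3}(1+\|e^{\nu X}\|_2)$.*

*Proof.* Let $B_z=B\,\mathrm{diag}(\zeta_e(z))$, where $|\operatorname{Re}z-z_0|\le2$ and $|\operatorname{Im}z|\le\log^3n+1$. For walks of length at most $t_*$,
$$|\zeta(\gamma)|\le2u^{|\gamma|}e^{-\tau(\gamma)\operatorname{Re}z}.$$
The expectation $\mathbb E\|B_z^t\|_F^2$ is a sum over systems with $p=2$. By Proposition 8 and (9), it is at most $n^2$ for $t\le t_0$, and at most $e^{-cz_0}$ for $t=t_0$.

The function $\|B_z^t\|_F^2$ is subharmonic in $z$, so it is bounded by its averages over unit discs. By Markov's inequality, with high probability,
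$$\max_{t\le t_0}\|B_z^t\|_2\le n^2,\qquad\|B_z^{t_0}\|_2\le e^{-cz_0}\qquad\text{for all }z\in\mathcal C\cup\{z_0-1\}.$$
Hence (12) expresses $L_{\zeta(z)}^{-1}$ as a sum over walks, and those longer than $t_*$ contribute $O(e^{-c\log^5n})$. On $\mathcal C$ we have $|e^{\nu z^2}|\le e^{\nu\log^4n}$. Walks of length zero are negligible by (13). Therefore
$$F_\nu=\frac1{2\pi i}\int_{\mathcal C}2z\,e^{\nu z^2}\big(\kappa_0L_{\zeta(z)}\big)^{-1}dz+O(n^{-1}).\tag{14}$$

At $z=z_0-1$, identity (12) shows that the real symmetric matrix $L_{b\zeta}$ is invertible for all $b\in[0,1]$. It equals $I$ at $b=0$, so it is positive definite at $b=1$. Let $x_+$ be the positive part of the largest eigenvalue of $X$. Lemma 9 gives $x_+\le(z_0-1)^2+1$. Thus $z_1=\sqrt{x_+}+1/z_0$ satisfies $z_1\le z_0$ and $z_1^2\le x_++3$.

For $\operatorname{Re}z\ge z_1$, factorising $z^2-x$ shows that $\|(z^2-X)^{-1}\|_2\le z_0^2$. By Lemma 9, the inverse in (14) is analytic on the rectangle $z_1\le\operatorname{Re}z\le z_0$, $|\operatorname{Im}z|\le\log^3n$. There it equals $(z^2-X)^{-1}+O(\Lambda n^{-1/3})$.

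Move $\mathcal C$ to $\operatorname{Re}z=z_1$; the horizontal sides are negligible. On the new segment, replacing the inverse by $(z^2-X)^{-1}$ costs $O(\Lambda n^{-1/3}e^{\nu x_+})$. Completing the segment to a line costs $O(n^{-1})$. Under $z\mapsto z^2$, this line becomes a parabola around the spectrum of $X$, and Cauchy's formula gives $e^{\nu X}$. ∎

Write $X^\pm=-\kappa L^\pm$, and let $F_\nu^\pm$ be the corresponding matrices. Lemma 10 applies to both. In $F^-_\nu$, each walk has the extra factor $(-1)^{|\gamma|}$.

### A.4 Proof of Theorem 1

The formula for $\kappa$ is Lemma 6(a). For the limit law, fix $\nu_1,\dots,\nu_b>0$. Consider $p=4b$ walks arranged in $b$ closed chains of four. Write $\nu(i)$ for the parameter of the chain containing walk $i$.

A *pattern* is an isomorphism class of a kernel together with routes for these walks, with $\delta=j=0$. By Step 3 of Proposition 8, at most $C^EE^{E/3}$ patterns have $E$ edges. Define
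$$\mathcal M(\nu_1,\dots,\nu_b)=\sum_{\text{patterns}}\int_{\mathbb R_+^E}\prod_{i=1}^p\varphi_{\nu(i)}\Big(\sum_{e\in\gamma_i}x_e\Big)dx .$$
The series converges, because
$$\int_{\mathbb R_+^E}e^{-c(\sum_ex_e)^2}dx\le C^EE^{-E/2}.\tag{15}$$

*Step 1: reduction to generic systems.* The moment $\mathbb E\prod_a\operatorname{tr}F_{\nu_a}^4$ is the sum over systems of
$$\kappa_0^{-p}\prod_iu^{|\gamma_i|}k_{\nu(i)}(\gamma_i).$$
Recall that $\kappa_0$ is of order $n^{2/3}$, and that $k_\nu$ is bounded. By Proposition 8, systems that are not tame contribute $o(1)$. All systems together have weight at most $\exp(C\log^{4.5}n)$, so the error term in (13) also contributes $o(1)$.

For a tame system of total length $yn^{1/3}$, the product of the main terms in (13) is at most $Ce^{-cy^2}$ by (9). So the non-generic tame systems contribute at most
$$Cn^{-0.1}\sum_{y\ge1}e^{Cy^{3/2}-c(y-1)^2}=o(1).$$

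*Step 2: generic systems.* Fix a pattern with $E\le n^{0.001}$ and lengths $\ell_e\in[n^{0.1},t_*]$. An *immersion* maps its edges to walks of these lengths in $\Gamma$, leaving each vertex of degree three along three distinct edges. Its mass is $s^{\sum_e\ell_e}$. The systems with this pattern and these lengths are exactly the injective immersions.

By Lemma 6(b), the walks of a given length at least $n^{0.1}$, with first edge $e$ and last edge $\bar f$, have mass $h_eh_f/n+O(\exp(-n^{0.09}))$. Summing at the $p$ leaves and the $V-p$ other vertices, the total mass of immersions is
$$(1+o(1))\,n^{-E}M_1^pM_3^{V-p}=(1+o(1))\,\kappa_0^pN^{-E},\tag{16}$$
uniformly over patterns and lengths. The equality uses $3V=2E+2p$.

For a fixed pattern, non-injective immersions are negligible. To see this, identify two vertices of the subdivided pattern, in one of at most $\Lambda n^{2/3}$ ways, and cut the edges at the identified vertex. Call a piece *short* if it has fewer than $5\ell_0$ edges. A short piece has mass at most $\Lambda$ given one endpoint. Any other piece has mass at most $\Lambda/n$ given both endpoints.

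The original edges are long, so the short pieces form at most one cycle. Such a cycle consists of at most two pieces, and its image is a walk that ends where it starts. Its total mass is at most $\Lambda$ by Lemma 6(c). In all cases, an identification leaves mass at most $\Lambda n^{V-E-1}$. The total is a fraction $O(\Lambda n^{-1/3})$ of (16).

By (9), (13) and (16), the contribution of a fixed pattern is, up to $o(1)$, a Riemann sum of mesh $1/N$ for its integral in $\mathcal M$. Equations (15) and (16) give a summable bound over all patterns. Hence
$$\mathbb E\prod_a\operatorname{tr}F_{\nu_a}^4\to\mathcal M(\nu_1,\dots,\nu_b).\tag{17}$$

Now let some chains use $F^-$ and the others $F^+$. A kernel edge traversed once by each kind acquires the factor $(-1)^{\ell_e}$, and the alternating Riemann sum tends to zero. The remaining patterns are disjoint unions of one pattern of each kind. So the mixed moment converges to the product of the two values of $\mathcal M$.

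*Step 3: the GOE has the same limit.* Let $\Xi$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$. Define Chebyshev polynomials by $\sum_t\zeta^tp_t(x)=(1-\zeta x+\zeta^2)^{-1}$. Put
$$\tilde X=n^{2/3}(\Xi-2),\qquad\tilde F_\nu=n^{-2/3}\sum_{t=1}^{t_*}\varphi_\nu(tn^{-1/3})\,p_t(\Xi).$$
For $\zeta=\exp(-zn^{-1/3})$,
$$n^{2/3}(1-\zeta\Xi+\zeta^2)=\zeta\big(z^2-\tilde X+O(\Lambda n^{-2/3})\big).$$
With high probability $\|\Xi\|_2\le2+n^{-2/3}\log n$, and then $\|p_t(\Xi)\|_2\le(t+1)\exp(tn^{-1/3}\sqrt{\log n})$. These two facts replace Lemma 9 and the bounds on $B_z$. The contour argument thus proves Lemma 10 for $\tilde F_\nu$ and $\tilde X$.

By Wick's formula, an expected product of traces of powers of $\Xi$ is a sum over gluings of the sides of polygons in pairs, orientable or not. A gluing has weight $n^{\text{vertices}-\text{edges}}$. Folding two adjacent sides onto each other creates a leaf and leaves the weight unchanged.

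Now $p_t(x)=\sum(-1)^mx^{t-2m}$, where the sum runs over all sets of $m\ge0$ disjoint adjacent pairs among $t$ sides. By inclusion–exclusion, the expected product of traces of products of the $p_t(\Xi)$ is the sum over gluings whose only leaves are junctions.

Define kernels, $\delta$ and $k$ for these gluings as in Section A.2. Those with $\delta=0$ are exactly our patterns with lengths. Indeed, at a vertex of degree three, walks that use each edge twice pass once through each pair of half-edges.

In general there are at most $C^EE^k$ glued kernels. One chooses a plane spanning forest with the other half-edges attached, then pairs those half-edges, and then chooses twists and junctions. So the gluings with given $(E,\delta)$ and total length at most $yn^{1/3}$ have normalised weight at most
$$(Cy)^EE^{-2E/3}(E/n)^{\delta/3}.$$
Since $E\le\Lambda n^{1/3}$, the terms with $\delta\ge1$ vanish as in Step 1. Those with $\delta=0$ are Riemann sums as in Step 2. Thus (17) also holds for $\tilde F_\nu$.

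*Step 4: identification.* The Schatten 4-norm is at most $n^{1/4}$ times the spectral norm. So Lemma 10 and (17) show that $\operatorname{tr}e^{4\nu X}$ is tight, and that
$$\operatorname{tr}F_\nu^4-\operatorname{tr}e^{4\nu X}\to0\quad\text{in probability.}$$
Along a subsequence, the decreasingly ordered eigenvalues $x_i$ of $X$ converge in distribution to points $a_i\in[-\infty,\infty)$. We have
$$\sum_{i:\,x_i<-t}e^{4\nu x_i}\le e^{-2\nu t}\operatorname{tr}e^{2\nu X},$$
so $\operatorname{tr}e^{4\nu X}$ converges jointly to $\sum_ie^{4\nu a_i}$. All moments in (17) are bounded, which gives uniform integrability. Hence
$$\mathbb E\prod_{a=1}^b\sum_ie^{4\nu_aa_i}=\mathcal M(\nu_1,\dots,\nu_b)\qquad\text{for all }\nu_1,\dots,\nu_b>0 .$$
By Step 3, the Airy$_1$ process satisfies the same identity. Uniqueness of Laplace transforms shows that the two processes have the same moment measures.

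The number of Airy$_1$ points above a given level has finite exponential moments. Indeed, every second eigenvalue of two superposed independent GOE matrices, of sizes $n$ and $n+1$, forms a Gaussian unitary spectrum (Forrester and Rains, 2001). The counts of the latter are sums of independent Bernoulli variables with bounded total mean. So the moment measures determine the law, and $(a_i)$ is the Airy$_1$ process.

The same argument applies jointly to $(X^+,X^-)$, where the factorisation in Step 2 gives independence. The convergence holds along every sequence of graphs in our events of high probability, and hence also unconditionally. ∎

### A.5 Proof of Theorem 2

The claim under $\mathcal H_0$ follows from Theorem 1, since $F_{TW_1}$ is continuous.

For the second claim, exchange $G$ and $H$ if necessary. Then $P-Q$ has a unit eigenvector $f$ with eigenvalue $\eta\sqrt\theta$, where $1+\epsilon\le\eta\le C$. By (A), $\|f\|_\infty\le Cn^{-1/2}$. Fix an integer $J$, and put
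$$b_0=1,\qquad b_t=\Big(1-\frac{t-1}{J}\Big)_+\ \ (t\ge1),\qquad c_t=b_t-\eta b_{t+1}.$$
Then $b_1=1$ and $\sum_{t\ge j}c_t\eta^{t-j}=b_j$. Our test vector is
$$y_x=\sum_{\gamma\text{ from }x}c_{|\gamma|}\,\theta^{-|\gamma|/2}\,\sigma(\gamma)\,f(\text{endpoint}),$$
where $\sigma(\gamma)$ is the product of the entries of $D$ along $\gamma$, and the empty walk is included.

The three quadratic forms below are sums over connected configurations of bounded size, each with two factors of $f$. Configurations containing a cycle contribute $O(1/n)$ to the mean. Intersecting pairs of configurations contribute $O(1/n)$ to the variance, and disjoint pairs are independent. So it suffices to compute the means over trees.

An edge used an odd number of times contributes $(P-Q)_{xx'}$, and one used an even number of times contributes $S_{xx'}$. Put $\pi_j=\theta^{-j}\sum_x(S^j\mathbf 1)_xf_x^2$. Then $\pi_0=1$, and $\pi_j\le C$ by (4). Classify pairs of walks by the length $j$ of their common initial segment. Up to $o_{\mathbb P}(1)$,
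$$\|y\|_2^2=\sum_{j\ge0}\pi_jb_j^2,$$
$$\theta^{-1}\sum_x(d_x-1)y_x^2=\sum_{j\ge0}\pi_{j+1}b_j^2+\frac{2\eta-1}\theta,$$
$$\theta^{-1/2}y^TDy=\eta+2\sum_{j\ge0}\pi_{j+1}b_jb_{j+1}+\frac\eta\theta .$$

In the second line, the sum comes from edges at $x$ that neither walk uses. The number of used edges at $x$, minus one, vanishes if $j\ge1$. If $j=0$ and the lengths are $t,t'$, it equals $\mathbf 1_{t>0}+\mathbf 1_{t'>0}-1$, which gives the last term. In the third line, the three terms correspond to neither, one, or both walks starting along the edge supplied by $D$.

By Lemma 6(a), $s=\theta^{-1}+o_{\mathbb P}(1)$. Combining the three lines gives
$$y^TL^+y=-(\eta-1)(1-\theta^{-1})+\sum_{j\ge0}\pi_{j+1}(b_j-b_{j+1})^2+o_{\mathbb P}(1).$$
The sum is at most $C/J$, with $C$ independent of $J$. For $J$ large in terms of $K$ and $\epsilon$, we obtain $y^TL^+y\le-c$ and $\|y\|_2^2\le CJ$ with high probability. Thus $\lambda_1(L^+)\le-c/(CJ)$. Since $\kappa$ is of order $n^{2/3}$ by Lemma 6(a), the claim follows. ∎

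## B Detailed description of the test

**Test** `Asymp-Bethe`

**Input:** Graphs $G,H$ on a common vertex set; significance level $\alpha$.

1. Form $D=A_G-A_H$ and the disagreement graph $\Gamma$.
2. Compute the spectral radius $\rho$ and a Perron vector $h$ of the non-backtracking matrix of $\Gamma$.
3. If $\rho\le1$ or $M_3=0$, set $T_{BH}=0$. Otherwise compute $L^\pm$, $\kappa$ and $T_{BH}$ from (1)–(3).
4. Set p-value $=1-F_{TW_1}(T_{BH})^2$.

**Output:** Reject $\mathcal H_0$ when the p-value is below $\alpha$.
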